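# Parsimonious Induction With Revolutions of Only Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how deeply a learner must revise its conjectures if each of them is to explain the data and be nearly as short as possible. The *depth* of a revision is the number of bits that must be erased from the end of an earlier program before a later one can be obtained by appending. Let $k$ be the length of a shortest program for the function being learned.

It is shown that a single learner identifies *every* computable function, always agrees with the data, never conjectures more than $k+O(\log k)$ bits, and keeps forever all but the last $O(\log k)$ bits of each conjecture. The learner uses the halting problem, as every consistent and parsimonious learner of all computable functions must.

Logarithmic depth is also necessary. Every consistent learner, computable or not, that stays within $k^{o(1)}$ bits of minimal length makes revisions of depth at least $(\frac12-o(1))\log k$. In particular, a consistent learner that only appends cannot be this parsimonious.

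For machines without an oracle, far deeper revolutions can be forced. There is a class learnable with one mind change and no change of size on which every machine with nearly minimal conjectures must sometimes replace essentially its whole program.

# 1 Introduction

Kuhn [13] held that science does not grow by accumulation alone: from time to time a theory has to be given up wholesale. Case, Jain, and Sharma [6] brought this thesis into inductive inference by asking what a learner loses when it is denied such paradigm shifts. Finding conceptual change hard to formalize, they let change in the *size* of the conjectured programs stand in for it. The present paper restricts change in the programs themselves, and asks how much change is forced by the demand for short explanations.

The task is again to identify programs for computable functions. Programs are binary strings in a fixed universal programming system $\varphi$. The class of total computable functions is $\mathcal R$, and $f[n]$ is the sequence $(f(0),\dots,f(n-1))$. A *learner* is any map from finite sequences of numbers to programs. A *machine* is a computable learner. Learners with oracles go back to Adleman and Blum [1].

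**Definition 1**

(a) [11] $\mathbf M$ *identifies* $f$ just in case $\mathbf M(f[n])$ converges to a program for $f$.

(b) $\mathbf M$ is *consistent* just in case, for every finite sequence $\sigma$, the program $\mathbf M(\sigma)$ correctly computes all the values in $\sigma$.

Occam's Razor entered this subject with Freivalds [8] and Chen [7], who required the final conjecture to be within a computable function of minimal size. More generous bounds were studied in [2]. In [6], a learner is *severely parsimonious* if all its conjectures obey such a computable bound, and *non-revolutionary* if the sizes of its conjectures are within a computable function of one another. None of these criteria relates the content of one conjecture to that of the next, and two programs of equal length may have nothing in common. The following definition supplies such a relation. In it, $C(f)$ is the length of a shortest program for $f$.

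**Definition 2**

(a) The *excess* of $\mathbf M$ on $f$ is $\sup_n|\mathbf M(f[n])|-C(f)$.

(b) $\mathrm{ret}(p,q)$ is the least number of bits whose deletion from the end of $p$ leaves a prefix of $q$.

(c) The *retraction* of $\mathbf M$ on $f$ is $\sup_{m\le n}\mathrm{ret}(\mathbf M(f[m]),\mathbf M(f[n]))$.

Each conjecture is compared with *all* later ones, so a revolution cannot be hidden by dividing it into small steps. Consistency prevents it from being postponed. Small retraction also controls other measures of change: if $\mathrm{ret}(p,q)\le b$, then the edit distance from $p$ to $q$ is at most $|q|-|p|+2b$, and $p$ can be recovered from $q$ with $O(b+\log|p|)$ further bits. In the words of Lakatos [14], a conjecture then consists of a *hard core*, which only grows, and a *protective belt* of $b$ bits.

Either quantity is easy to keep small by itself. Conjecturing a shortest consistent program gives excess 0, and maintaining a table of the data gives retraction 0. The question is whether both can be small at once.

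Our main results answer this question. By Theorem 3, one consistent learner identifies all of $\mathcal R$ with excess and retraction $O(\log C(f))$. By Theorem 7 and Corollary 11, no consistent learner with subpolynomial excess has retraction of smaller order. Hence *parsimony does force revolutions, and their necessary depth is exactly logarithmic*.

The learner of Theorem 3 uses the halting problem. Consistency and severe parsimony already require this oracle (Proposition 12), so avoiding deep revolutions takes no further computing power. Machines are in a different position. Theorem 13 gives a class that satisfies both size constraints of [6] in a very strict form, yet forces nearly total revolutions on every machine with small excess.

The closest earlier results concern the compression of streams. Block coding in the manner of Gács [10] fixes the code as the data arrive, and loses $O(\sqrt n)$ bits on $n$ bits of data (see [3, §1.1]). Barmpalias and Lewis-Pye [3] reduced the loss to $\log n$. As they emphasize, they did so by giving up the property that an initial segment of the data determines an initial segment of the code. A learner cannot give up this property. Theorem 3 retains it and has a loss logarithmic in the *complexity* of the data, at the price of a short disposable suffix.

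Our constructions borrow several ideas. Lemma 4 starts from the halving method of Barzdin and Freivalds [4] and the familiar covering of an enumerable tree of bounded width by paths (see [15]). Lemma 5 adapts the density thresholds that Itai, Konheim, and Rodeh [12] introduced for maintaining sorted arrays. Viewing description length as a storage allocation problem is due to Gács [9]. Passing to a nearly densest region, as we do in Theorem 7, is a device from lower bounds for online labeling [5].

Section 2 fixes notation. Section 3 constructs the learner, and Section 4 proves the lower bound. Machines are treated in Section 5.

# 2 Notation and Preliminaries

$\mathbb N$ is the set of natural numbers, and logarithms are to base 2. A *segment* is a finite sequence of numbers; $\sigma,\tau,\rho$ range over segments. Data always arrive in the order $f(0),f(1),\dots$. The prefix relation is written $\sqsubseteq$. An *antichain* is a set of pairwise incomparable sequences. Finite objects are coded by numbers when convenient.

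A *programming system* $\psi$ assigns a partial function $\psi_p$ to each binary string $p$ so that $(p,x)\mapsto\psi_p(x)$ is partial computable. The fixed system $\varphi$ is *universal* in the usual sense of algorithmic information theory [15]: for each $\psi$ there is a string $w$ with $\varphi_{wp}=\psi_p$ for all $p$. Unspecified constants depend only on $\varphi$.

We write $\sigma\subseteq\varphi_p$ if $\varphi_p(x)=\sigma(x)$ for all $x<|\sigma|$, and we put $C(\sigma)=\min\{|p|\mid\sigma\subseteq\varphi_p\}$. Thus $C(f[n])\le C(f)$. For strings $p$ and $q$, the conditional Kolmogorov complexity is $\mathrm{KS}(q\mid p)=\min\{|e|\mid\varphi_e(p)=q\}$.

A binary string $P$ is called a *page* when we think of it as a region of storage. The set of its infinite extensions is $[P]$, which has measure $2^{-|P|}$.

# 3 Identification with Logarithmic Retraction

**Theorem 3** *There is a consistent learner $\mathbf M$, computable in the halting problem, such that for all $\sigma\sqsubseteq\tau$, with $k=C(\sigma)$,*

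$$|\mathbf M(\sigma)|\le k+O(\log(k+2))\quad\text{and}\quad \mathrm{ret}(\mathbf M(\sigma),\mathbf M(\tau))=O(\log(k+2)).$$

*Moreover, $\mathbf M$ identifies each $f\in\mathcal R$ with at most $C(f)+O(\log(C(f)+2))$ mind changes.*

The displayed bounds hold on all data, including initial segments of noncomputable functions.

We use two lemmas. Intuitively, the first says that a learner's entire history of theories can be made scarcely more complex than its latest theory. The second gives histories short names that grow only by appending.

**Lemma 4** *There are uniformly r.e. sets $V_i$ of sequences of length $i\ge1$, uniformly partial computable functions $\chi_v$, and a map $\sigma\mapsto v(\sigma)\in\bigcup_iV_i$ computable in the halting problem, such that:*

(A) $\mathrm{card}(V_i)\le i2^i$.

(B) *If $\sigma\sqsubseteq\tau$, then $v(\sigma)\sqsubseteq v(\tau)$.*

(C) $\sigma\subseteq\chi_{v(\sigma)}$.

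(D) $|v(\sigma)|\le C(\sigma)+2\log(C(\sigma)+2)+1$.

**Lemma 5** *Let $(v_s,\varepsilon_s)_{s\in\mathbb N}$ be a computable list of finite sequences and positive rationals with $\sum_s\varepsilon_s\le1/4$. Put $\mu(v)=\sum_{s:\,v\sqsubseteq v_s}\varepsilon_s$. Then there are uniformly r.e. sets $S_P$, and a map $\mathrm{core}$ from $\{v\mid\mu(v)>0\}$ to pages computable in the halting problem, such that:*

(E) *If $u\sqsubseteq v$, then $\mathrm{core}(u)\sqsubseteq\mathrm{core}(v)$.*

(F) $|\mathrm{core}(v)|\le\log(1/\mu(v))$.

(G) $v\in S_{\mathrm{core}(v)}$.

(H) *Every antichain in $S_P$ has $O((|P|+1)^7)$ members.*

We first derive the theorem from these properties.

PROOF OF THEOREM 3. Apply Lemma 5 to an enumeration without repetitions of $\bigcup_iV_i$, giving each member of $V_i$ the weight $2^{-i}/(4i^2(i+1))$. By (A), the weights sum to at most $1/4$.

Given $\sigma$, let $v=v(\sigma)$, $i=|v|$, and $P=\mathrm{core}(v)$. By (F), $|P|\le i+3\log(i+1)+2$. The members of $S_P$ of length $i$ form an antichain. By (G) and (H), $v$ occurs in their enumeration at some position $z=O(i^7)$.

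Fix an effective suffix-free code $\beta(i,z)$ of length $O(\log(i+z+2))$. Define a programming system $\psi$ by letting $\psi_{P\beta(i,z)}$ search for the $z$-th member $v$ of $S_P$ of length $i$ and then compute $\chi_v$. Let $w$ be the prefix that translates $\psi$ into $\varphi$, and put

$$\mathbf M(\sigma)=w\;\mathrm{core}(v(\sigma))\;\beta(i,z).$$

This learner is computable in the halting problem, and it is consistent by (C). The length bound follows from (D). By (B) and (E), everything before $\beta(i,z)$ is a prefix of every later conjecture, which gives the retraction bound.

Finally, $\mathbf M(\sigma)$ depends only on $v(\sigma)$. Along $f\in\mathcal R$, the sequence $v(f[n])$ changes only by growing, and (D) bounds its length. So $\mathbf M$ converges within the stated number of mind changes. By consistency, its last conjecture computes $f$. ∎

## 3.1 Short Histories

PROOF OF LEMMA 4. Give each program $p$ the weight $2^{-|p|}/((|p|+1)(|p|+2))$. These weights sum to 1. Let $a(\sigma)$ be the total weight of the $p$ with $\sigma\subseteq\varphi_p$. Define $a_s(\sigma)$ likewise, counting only programs shorter than $s$ that compute each value in $\sigma$ within $s$ steps, and setting $a_s(\sigma)=0$ if $|\sigma|\ge s$. For $i\ge1$, let

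$$T_i=\{\sigma\mid a(\sigma)>2^{-i}\},\qquad T_{i,s}=\{\sigma\mid a_s(\sigma)>2^{-i}\}.$$

The $T_{i,s}$ are effectively given finite trees, increasing in both indices, and $T_i=\bigcup_sT_{i,s}$. No program is consistent with two incomparable segments. Therefore

$$\text{at most }2^ia_s(\rho)\text{ leaves of }T_{i,s}\text{ extend }\rho.\tag{1}$$

Enumerate $T_i$ by stage of entry, breaking ties effectively. The *first child* of a node is its earliest enumerated child, if it has one. An *$i$-head* is a node of $T_i$ that is not a first child; the empty segment is an example. The *path* of an $i$-head $h$ starts at $h$ and follows first children for as long as possible. These paths partition $T_i$.

For an $i$-head $h\in T_{i,s}$, let $\mathrm{tip}_s(h)$ be the last node of its path that lies in $T_{i,s}$. This is a leaf of $T_{i,s}$, and different heads have different tips. By (1), there are at most $2^i$ $i$-heads.

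Let $h_j(\sigma)$ be the longest $j$-head that is a prefix of $\sigma$. For the least $i$ with $\sigma\in T_i$, put

$$v(\sigma)=(h_1(\sigma),\dots,h_i(\sigma)).$$

For $v=(h_1,\dots,h_i)$, let $\chi_v$ be the union of the segments on the path of $h_i$ in $T_i$. The computability assertions, (C), and (D) are immediate.

For (B), let $j\le i=|v(\sigma)|$, and suppose that a $j$-head properly extends $\sigma$. It has a sibling in $T_j\subseteq T_i$, so $a(\sigma)>2^{-(i-1)}$. This contradicts the minimality of $i$, or the bound $a\le1$ if $i=1$. Hence $h_j(\tau)=h_j(\sigma)$ for every $\tau\sqsupseteq\sigma$. Since also $|v(\tau)|\ge i$, (B) follows.

It remains to define $V_i$. For an $i$-head $h\in T_{i,s}$, let $v_s(h)$ be the $i$-tuple whose $j$-th entry is the longest $j$-head in $T_{j,s}$ that is a prefix of $\mathrm{tip}_s(h)$. The entry is the empty segment if there is no such head. Let $V_i$ consist of all these tuples. If $|v(\sigma)|=i$ and $h=h_i(\sigma)$, then $\mathrm{tip}_s(h)$ extends $\sigma$ for large $s$. By the preceding paragraph, $v_s(h)=v(\sigma)$ for large $s$, so $v(\sigma)\in V_i$.

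To prove (A), we count changes. The $i$-th entry of $v_s(h)$ is always $h$. Suppose that an entry $j<i$ changes to $\rho$ at stage $s+1$. Then $\rho$ is longer than the old entry and is comparable with $\mathrm{tip}_s(h)$. If $\rho$ belonged to $T_{j,s}\subseteq T_{i,s}$, it would be a prefix of that leaf and would already have been eligible. So $s+1$ is the stage at which $\rho$ enters $T_j$, and $a_s(\rho)\le2^{-j}$.

The leaves of $T_{i,s}$ comparable with $\rho$ consist either of one proper prefix of $\rho$ or, by (1), of at most $2^{i-j}$ extensions of $\rho$. Each of the at most $2^j$ $j$-heads therefore causes at most $2^{i-j}$ changes. Counting initial values and changes gives $\mathrm{card}(V_i)\le2^i+(i-1)2^i$. ∎

## 3.2 Growing Names for Histories

We store weighted items so that each light subtree stays inside one small page. New items crowd the pages, which must then be rearranged. A rearrangement enlarges the sets $S_P$ irreversibly, so a page that has been rearranged too often is retired. The point of the construction is that retired space can be treated as just more load.

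PROOF OF LEMMA 5. For $j\ge1$, put $\eta_j=1/(8j(j+1))$ and $\theta_j=2^{-j}\eta_j$. Put $\theta_0=1$. For $j\ge0$, put

$$\kappa_j=\tfrac12+2(\eta_1+\dots+\eta_j)<\tfrac34,\qquad e_j=32j^3(j+1)^2.$$

*Item* $s$ arrives at stage $s$. It lies *below* $v$ if $v\sqsubseteq v_s$. Let $\mu_s(v)$ be the sum of $\varepsilon_t$ over the items $t\le s$ below $v$. The *$j$-weight* of item $t$ is $\varepsilon_t$ if $\varepsilon_t\le\theta_j$, and 0 otherwise.

At stage $s$, two items are *$j$-linked* if they are equal or both lie below some $u$ with $\mu_s(u)\le\theta_j$. This is an equivalence relation, because any two prefixes of one sequence are comparable. Its classes are the *$j$-blocks*. Each $j$-block has $j$-weight at most $\theta_j$ and is a union of $(j+1)$-blocks.

Each item has a current *address*, a computable infinite binary sequence. The item is *in* $P$ if its address lies in $[P]$. We maintain the following invariant.

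(I) The addresses of $j$-linked items agree in their first $j$ bits.

Let $D$ be the union of the sets $[P]$ over the pages retired so far. The *load* of $P$ is the measure of $D\cap[P]$ plus the total $|P|$-weight of the items in $P$. Its *density* is $2^{|P|}$ times its load. It is *overfull* if it contains an item and has density above $\kappa_{|P|}$.

**begin** {Rebuilding of $P$}

The items in $P$ keep their first $|P|$ address bits. Their later bits are redefined as follows.

**for** $j=|P|,|P|+1,\dots$ and each $Q\sqsupseteq P$ of length $j$ **do**

> Take the $(j+1)$-blocks in $Q$ in a fixed order. Put each into whichever of $Q0,Q1$ has the smaller load at that moment, counting $D$ and the blocks already placed. Use $Q0$ in case of a tie.

**end** {Rebuilding of $P$}

Each address bit is determined by a finite computation, and (I) is preserved. The final loads of $Q0$ and $Q1$ sum to at most the load of $Q$. If one of them receives a block, then just before its last block its load was at most half the load of $Q$. Its density therefore exceeds that of $Q$ by at most $\eta_{j+1}$. Consequently, if $P$ was not overfull, then after the rebuilding

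$$\text{each proper extension }Q\text{ of }P\text{ containing an item has density at most }\kappa_{|Q|}-\eta_{|Q|}.\tag{2}$$

If $\mu_s(v)>0$, let $j$ be largest with $\mu_s(v)\le\theta_j$. Let $\mathrm{core}_s(v)$ be the first $j$ address bits, at the end of stage $s$, of any item below $v$. By (I), the choice of item is immaterial.

At stage 0, give item 0 any address and rebuild the empty page. The later stages are as follows.

**begin** {Stage $s>0$}

1. Give item $s$ the address of an earlier item $t$ for which the common prefix of $v_t$ and $v_s$ is longest.
2. If some nonempty page of length at most $s$ is overfull, choose a shortest one and rebuild its parent. The chosen page is said to *fire*, and all proper extensions of its parent are said to be *reset*.
3. Retire each page $P$ that has been reset more than $e_{|P|}$ times.
4. For each $v$ with $\mu_s(v)>0$, let $P=\mathrm{core}_s(v)$. If $P$ is not overfull, enumerate $v$ into $S_P$.

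**end** {Stage $s$}

Step 1 preserves (I). Indeed, no new links arise between old items, and if $s$ is $j$-linked to any old item, then so is $t$. Step 3 involves only finitely many pages, since $e_j\to\infty$. Thus the construction is effective.

**Claim 6** *The measure of $D$ never exceeds $1/4$. Pages of length $j$ fire at most $4j(j+1)2^j$ times in total.*

PROOF. Suppose that the bound on $D$ holds before Step 3 of stage $s$. Up to then, the empty page has had load at most $1/2=\kappa_0$. By the choice of a shortest page in Step 2, every page rebuilt so far was not overfull, so (2) applied each time.

Between resets of a page $Q$, no item leaves $Q$, and an item enters only by copying the address of an item already there. So if $Q$ fires, it contained an item just after its previous reset, or after stage 0 if there was none. By (2), its load has since increased by more than $\theta_{|Q|}$, through Steps 1 and 3 alone.

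A firing resets $Q$, so these increases are disjoint for different firings. Steps 1 and 3 have added at most $1/4+1/4$ to all pages of length $j$ together. Hence there have been at most $1/(2\theta_j)=4j(j+1)2^j$ firings at length $j$.

Each such firing resets $2^{n-j+1}$ pages of length $n\ge j$. The number of resets at length $n$ is thus at most

$$\sum_{j=1}^n8j(j+1)2^n\le8n^2(n+1)2^n.$$

Dividing by $e_n$, we find that at most $2^n/(4n(n+1))$ pages of length $n\ge1$ are retired after Step 3. The empty page is never reset. So $D$ still has measure at most $1/4$, and the claim follows by induction. ∎

Fix $j$. By the claim, after some stage no page of length at most $j$ fires. From then on, the first $j$ bits of existing addresses do not change. At all large stages, moreover, no such page is overfull in Step 4, since it would still be overfull in the next Step 2.

If $\mu(v)>0$, the length of $\mathrm{core}_s(v)$ is eventually the largest $j$ with $\mu(v)\le\theta_j$. Hence $\mathrm{core}(v)=\lim_s\mathrm{core}_s(v)$ exists, is computable in the halting problem, and satisfies (F) and (G). If $u\sqsubseteq v$, then $\mu(u)\ge\mu(v)$, and both cores can be read from the same item. This gives (E).

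For (H), let $|P|=j$, and divide time into periods at the resets of $P$. A retired page containing an item is overfull. So only the first $e_j+1$ periods contribute to $S_P$.

Consider a finite antichain enumerated during one period. When a member $v$ is enumerated, the items below it all lie in $P$, and their total $j$-weight is $\mu_s(v)>\theta_{j+1}$. They remain in $P$ for the rest of the period. Incomparable members have disjoint sets of items. When the last member is enumerated, $P$ has load less than $2^{-j}$. The antichain therefore has at most $2^{-j}/\theta_{j+1}=16(j+1)(j+2)$ members. Multiplying by $e_j+1$ proves (H). ∎

# 4 The Necessity of Logarithmic Retraction

Let $\mathcal F_k$ be the set of $\{0,1\}$-valued functions that vanish on all arguments $\ge k$. Fix $c_0$ such that $C(f)\le k+c_0$ for all $k$ and all $f\in\mathcal F_k$. The next theorem assumes neither computability nor convergence of the learner.

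**Theorem 7** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$ and all $r,b\in\mathbb N$. If a consistent learner has excess at most $r$ and retraction at most $b$ on every $f\in\mathcal F_k$, then*

$$4^b\,(r+\log k)^4\log k\ \ge\ ck.$$

Intuitively, when $b$ is small, a page can serve only a limited set of data, even if all possible learners are considered together. At most pages there is then little freedom to redistribute the data among subpages. This lets us predict subpages that are well used. Repeating the prediction leads to a compressible conjecture, which parsimony forbids.

PROOF. Suppose that $\mathbf M$ violates the inequality. We may assume $c\le1$, so that $r\le k$ and $b\le\log k$. For a constant $c_1$ chosen at the end, put

$$N=r+\lceil c_1\log k\rceil,\quad W=2^{b+3},\quad A=2^{10}WN,\quad G=8NA,\quad n=A^2=128GW,$$

$$m=k^22^{b+1},\quad z=(4Gm)^2,\quad B=\lceil\log(n(m+1)z)\rceil,\quad h=\lceil\log k\rceil,\quad H=NnB+h.$$

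Then $B=O(\log k)$ and $NH=O(4^b(r+\log k)^4\log k)$. Taking $c$ small enough in terms of $c_1$, we have $NH\le k/2$.

A *layout* is a map $L$ from binary segments of length at most $k$ to programs of length at most $k+r+c_0$ such that

- $\sigma\subseteq\varphi_{L(\sigma)}$ for every such $\sigma$, and
- $\mathrm{ret}(L(\sigma),L(\tau))\le b$ whenever $\sigma\sqsubseteq\tau$.

The restriction $L^*$ of $\mathbf M$ is a layout. The *stem* of a program is obtained by deleting its last $b$ bits, or all its bits if it has fewer. Fewer than $2^{b+1}$ programs share a stem. The stem of $L(\sigma)$ is a prefix of $L(\tau)$ for every $\tau\sqsupseteq\sigma$.

A *point* is a binary segment of length $k$. We say that $L$ *puts* the point $x$ in $P$ if $P\sqsubseteq L(x)0^\infty$.

Let $\Delta_j$ be $2^{j-k}$ times the largest number of points that $L^*$ puts in one page of length $j$. Then $1=\Delta_0\le\Delta_1\le\cdots$. Different points receive different programs, so such a page holds at most $j+2^{k+r+c_0-j+1}$ points. Hence $\Delta_j\le2^{r+c_0+2}<2^N$ for $j\le k/2$. It follows that some $j_0\in\{0,H,\dots,(N-1)H\}$ satisfies $\Delta_{j_0+H}\le2\Delta_{j_0}$.

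Let $\Delta$ be the least power of two with $\Delta\ge\Delta_{j_0+H}$. For a set $X$ of points, write

$$\|X\|_P=2^{|P|-k}\,\mathrm{card}(X)/\Delta.$$

Let $d_L(P)$ be this quantity for the set of points that $L$ puts in $P$. It is the average of $d_L$ over the extensions of $P$ of any fixed length. Call $L$ *admissible* if $d_L(P)\le1$ whenever $|P|\le j_0+H$. Then $L^*$ is admissible, and

$$d_{L^*}(P)\ge1/4\ \text{ for some page }P\text{ of length }j_0.\tag{3}$$

Given the *parameters* $k,r,b,N,j_0,\log\Delta$, one can effectively list the admissible layouts. A point is *tied* to $P$ once a listed layout puts it in $P$. Two points tied to $P$ belong to the same *class* at $P$ if every layout listed so far puts both or neither in $P$. The collection of classes changes only when their number increases. Let $\mathrm{tie}(P)=\|X\|_P$, where $X$ is the set of points eventually tied to $P$.

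**Claim 8** *If $|P|\le j_0+NnB$, then $\mathrm{tie}(P)\le W$, and there are never more than $m$ classes at $P$.*

PROOF. Let $\ell=|P|+h-1-\log\Delta$, so $\ell\le k$. If $\ell<0$, then even the set of all points has $\|\cdot\|_P\le1$.

Otherwise, suppose that an admissible $L$ puts $x$ in $P$, and let $\sigma$ be the prefix of $x$ of length $\ell$. The points extending $\sigma$ cannot all lie in one page of length $|P|+h$, since that page would have $d_L\ge2$. So the stem of $L(\sigma)$ is shorter than $|P|+h$. It is also comparable with $P$.

There are at most $|P|+2^h\le2^{h+1}$ such stems. Each program is consistent with at most one segment of length $\ell$, so at most $2^{h+b+2}$ segments $\sigma$ arise, over all admissible layouts. Each contributes at most $2^{1-h}$ to $\mathrm{tie}(P)$. Thus $\mathrm{tie}(P)\le W$.

Next, call $\sigma$ *cut* if some admissible $L$ puts some, but not all, of the points extending $\sigma$ in $P$. Then $|\sigma|<k$, and the stem of $L(\sigma)$ is a proper prefix of $P$. Hence at most $k|P|2^{b+1}\le m-1$ segments are cut. They form a prefix-closed set, so there are at most $m$ minimal uncut binary segments. No admissible layout separates, with respect to $P$, two points extending the same uncut segment. This bounds the number of classes. ∎

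Now let $P$ have length $j_0+iB$, with $0\le i<Nn$. Its *subpages* are its $2^B$ extensions by $B$ bits. A point tied to $P$ is *settled* if it is tied to exactly one subpage, called its *home*. Otherwise it is *loose*. Let $\mathrm{loose}(P)=\|X\|_P$, where $X$ is the set of points that are eventually loose. Counting ties gives

$$\operatorname*{avg}_{R\text{ a subpage of }P}\mathrm{tie}(R)\ \ge\ \mathrm{tie}(P)+\mathrm{loose}(P).\tag{4}$$

For a current class $E$ and a subpage $R$, let $y_E(R)$ be $\|\cdot\|_R$ of the set of settled points of $E$ with home $R$. Some listed layout puts all of $E$ in $P$, so $y_E(R)\le1$. We run the following procedure for each $P$ separately, starting with no layouts listed.

**begin** {Marking of the subpages of $P$}

**loop**

1. Choose a set $Z$ of $z$ subpages with
$$\sum_E\Bigl|\operatorname*{avg}_{R\in Z}y_E(R)-\operatorname*{avg}_{\text{all }R}y_E(R)\Bigr|\le\frac1{4G},$$
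and mark its members.
2. Continue the listing until some listed layout $L$ has $d_L(R)<d_L(P)-1/G$ for all $R\in Z$.
3. If the currently loose points have $\|\cdot\|_P\ge1/(8G)$, mark further subpages until exactly half are marked, and halt.

**forever**

**end** {Marking of the subpages of $P$}

Step 1 is possible. For a uniformly random $Z$ of size $z$, each of the at most $m$ summands has expectation at most $z^{-1/2}=1/(4Gm)$, by the variance bound for a sample mean.

Let $\pi(P)$ be the fraction of subpages eventually marked. Put $\xi(R)=-1$ if $R$ is eventually marked, and $\xi(R)=1$ otherwise.

**Claim 9**

(a) $\pi(P)\le\min\bigl(\tfrac12,\ \tfrac1n+4G\,\mathrm{loose}(P)\bigr)$.

(b) *For each admissible $L$, some subpage $R$ satisfies $d_L(R)\ge d_L(P)+\xi(R)/G$.*

PROOF. The classes change during at most $m$ iterations. Consider any other iteration that completes Step 2, say with $L$. The points that $L$ puts in $P$ form a union of classes. Let $y$ be the sum of the corresponding functions $y_E$, as they stood in Step 1. At that time the loose points had $\|\cdot\|_P<1/(8G)$. Hence

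$$\operatorname*{avg}_{R\in Z}y(R)\ \ge\ d_L(P)-\frac1{8G}-\frac1{4G}\ >\ \operatorname*{avg}_{R\in Z}d_L(R)+\frac1{2G}.$$

So $L$ puts some previously settled points in $P$ but away from their homes, and these points have total $\|\cdot\|_P$ at least $z2^{-B}/(2G)$. They become loose in this iteration and remain loose.

Each iteration marks a fraction at most $z2^{-B}$ of the subpages in Step 1. Suppose that the loose points have $\|\cdot\|_P=u$ at some execution of Step 1. The fraction marked after that step is then at most

$$(m+1)z2^{-B}+2Gu\ \le\ \frac1n+2Gu\ <\ \frac12.$$

In particular, Step 3 can always be carried out. The same count shows that there are only finitely many iterations.

*Case 1:* The procedure waits forever in Step 2.

Then the last display gives (a). Since no admissible layout ends the wait, (b) holds with some $R$ in the last set $Z$.

*Case 2:* The procedure halts.

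Then $\pi(P)=\frac12\le4G\,\mathrm{loose}(P)$, which gives (a). Both $\xi(R)$ and $d_L(R)-d_L(P)$ have average 0 over the subpages, which gives (b). ∎

We next group the levels into blocks of $n$. Let $P_0$ have length $j_0+inB$, with $0\le i<N$. Consider a sequence $P_0,P_1,\dots,P_n$ of successive subpages, and put $X_t=\xi(P_1)+\dots+\xi(P_t)$. Call $P_n$ *selected* if

$$X_t\le-A\text{ for some }t\le n,\qquad\text{or}\qquad X_n\le G.$$

New marks can only lower these sums. So the selected pages can be enumerated from the parameters.

**Claim 10** *At most half of the extensions of $P_0$ by $nB$ bits are selected. Some selected extension $P_n$ has $d_{L^*}(P_n)\ge d_{L^*}(P_0)-1/(8N)$.*

PROOF. Choose the successive subpages uniformly at random. By (4) and Claim 8,

$$\mathbb E\sum_{t<n}\mathrm{loose}(P_t)\le\mathbb E\,\mathrm{tie}(P_n)\le W.$$

By Claim 9(a), the expected number of marked pages among $P_1,\dots,P_n$ is

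$$\mathbb E\sum_{t<n}\pi(P_t)\le1+4GW\le n/16.$$

If $X_n\le G$, then at least $(n-G)/2\ge n/4$ of these pages are marked. By Markov's inequality, this has probability at most $1/4$.

The sums $Y_t=\sum_{s=1}^t\bigl(\xi(P_s)-1+2\pi(P_{s-1})\bigr)$ form a martingale, and $X_t\ge Y_t$ because $\pi\le1/2$. Moreover,

$$\mathbb E\,Y_n^2\le4\,\mathbb E\sum_{t<n}\pi(P_t)\le A^2/4.$$

By Kolmogorov's maximal inequality for martingales, the probability that some $X_t\le-A$ is at most $1/4$. This proves the first assertion.

For the second, choose successive subpages by Claim 9(b), applied to $L^*$. If $X_t$ reaches $-A$, then from that point on choose a subpage maximizing $d_{L^*}$. The total loss in $d_{L^*}$ is at most $A/G=1/(8N)$. If $-A$ was reached, then $P_n$ is selected. Otherwise $X_n/G\le d_{L^*}(P_n)\le1$, and again $P_n$ is selected. ∎

Start from the page in (3) and apply Claim 10 $N$ times. We obtain a page $Q$ of length $j_0+NnB\le k/2$ with $d_{L^*}(Q)\ge1/8$, whose prefixes at the ends of all $N$ blocks are selected. At most $2^{|Q|-N}$ pages of this length have the latter property, and they can be enumerated from the parameters.

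The layout $L^*$ puts at least $2^{k/2-3}>k$ points in $Q$. Their programs are distinct, so they are not all proper prefixes of $Q$. Hence $\mathbf M(x)=Qq$ for some point $x$ and some string $q$.

Let $f\in\mathcal F_k$ extend $x$. To describe $f$, give the parameters in self-delimiting form, then the position of $Q$ in its enumeration using $|Q|-N$ bits, and then $q$. All parameters are at most $k$. So, for a constant $c_2$ independent of $c_1$,

$$C(f)\le|\mathbf M(x)|-N+c_2\log k.$$

If $c_1>c_2$, the excess of $\mathbf M$ on $f$ is greater than $r$. This is a contradiction. ∎

Applying the theorem to $\mathcal F_{k-c_0}$ gives the following.

**Corollary 11** *Let $\mathbf M$ be consistent. Let $r(k)$ and $b(k)$ be the suprema of its excess and its retraction over all $f\in\mathcal R$ with $C(f)\le k$.*

(a) *If $r(k)\le k^{o(1)}$, then $b(k)\ge(\frac12-o(1))\log k$.*

(b) *If $b(k)$ is bounded, then $r(k)=\Omega((k/\log k)^{1/4})$, with a constant depending on the bound.*

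Together with Theorem 3, part (a) shows that the least retraction compatible with consistency and subpolynomial excess is $\Theta(\log k)$.

# 5 Revolutions Forced on Machines

We first show that the oracle in Theorem 3 is needed even when retraction is unrestricted. The proof is a standard use of Berry's paradox.

**Proposition 12** *Suppose that $\mathbf M$ is consistent and that, for some computable nondecreasing $g$, we have $|\mathbf M(f[n])|\le g(C(f))$ for all $f\in\mathcal R$ and all $n$. Then $\mathbf M$ computes the halting problem.*

PROOF. Suppose that the $e$-th Turing machine halts on empty input at step $t$. Let $x_e$ be the least number that no program of length at most $g(e)$ outputs on argument 0 within $t$ steps. Then $x_e<2^{g(e)+1}$.

Since $x_e$ can be computed from $e$, the constant function with value $x_e$ has a program of length at most $e$ when $e$ is large. So $\mathbf M((x_e))$ has length at most $g(e)$, and it takes more than $t$ steps on argument 0. For all large $e$, then, the halting time is bounded by the longest running time on argument 0 of the programs $\mathbf M((x))$ with $x<2^{g(e)+1}$. By consistency these all halt, so the bound is computable from $\mathbf M$. ∎

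On smaller classes a machine can be parsimonious, but it may then be unable to avoid deep revolutions. As in [6], a machine may here wait before issuing its first conjecture. Part (a) of the next theorem places the class in both $\mathbf{SpEx}^0_1$ and $\mathbf{NrEx}^0_1$ of that paper.

**Theorem 13** *There is a class $\mathcal S\subseteq\mathcal R$ with the following properties.*

(a) *Some machine identifies $\mathcal S$ with at most one mind change and with excess $O(1)$. All its conjectures on any one function have the same length.*

(b) *For each machine $\mathbf M$ identifying $\mathcal S$, there are $f\in\mathcal S$, with $k=C(f)$ arbitrarily large, on which $\mathbf M$ conjectures $p$ and later $q$, where $|p|\ge k-O(1)$ and $\mathrm{KS}(q\mid p)\ge k-O(1)$.*

PROOF. Let $\mathbf M_0,\mathbf M_1,\dots$ effectively list the partial computable learners, each infinitely often. Put $I_n=\{1,\dots,2^{n+2}\}$. Search for $x\in I_n$ and $t$ such that $\mathbf M_n((n,x,0^t))$ is a program of length at least $n$. Let $\tau_n=(n,x,0^t)$ be the first such segment found, if there is one.

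Let $\mathcal S$ consist, for all $n$, of the functions $f$ with $C(f)\ge n$ that have one of the forms

$$(n,x,0,0,\dots)\ \text{ with }x\in I_n,\qquad(\tau_n,y,0,0,\dots)\ \text{ with }y\in I_n.$$

Such a function is described by one bit for its form and $n+2$ bits for $x$ or $y$, since the length of the description determines $n$. A machine conjectures the first form on seeing $x\in I_n$, and changes to the second if a value $y\in I_n$ appears later. This proves (a), and shows that $n\le C(f)\le n+O(1)$ on $\mathcal S$.

For (b), let $\mathbf M=\mathbf M_n$. Fewer than $2^n$ functions have $C(f)<n$, so $\mathcal S$ contains a function of the first form beginning with $n$. On it, $\mathbf M$ eventually outputs a program of length at least $n$. Hence $\tau_n$ exists, and $p=\mathbf M(\tau_n)$ has length at least $n$.

More than $2^{n+1}$ functions of the second form extend $\tau_n$ and belong to $\mathcal S$. The final conjectures of $\mathbf M$ on them are distinct. Fewer than $2^n$ strings $q$ have $\mathrm{KS}(q\mid p)<n$, so one of these functions is as required. ∎

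**Corollary 14** *For each machine identifying $\mathcal S$, there are $f\in\mathcal S$, with $k=C(f)$ arbitrarily large, on which its excess and retraction sum to at least $k-O(\log k)$.*

PROOF. Take $p,q$ as in Theorem 13(b), and let $d=\mathrm{ret}(p,q)$. The excess on $f$ is nonnegative, so we may assume $d<k$. Given $p$, one can describe $q$ by $d$ and the $|q|-|p|+d$ appended bits. Hence $|q|-|p|+d\ge k-O(\log k)$. Finally, $|q|-|p|$ is at most the excess plus $O(1)$. ∎

On the same class, the learner of Theorem 3 keeps this sum at $O(\log k)$. These deep revolutions are therefore due to limited computing power.

# 6 Future Work

Theorems 3 and 7 determine the order of the necessary retraction, but not the whole trade-off below it. In particular, we do not know whether bounded retraction forces excess linear in $k$, or whether logarithmic retraction is compatible with constant excess.

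The intermediate conjectures in Theorem 3 may compute partial functions. It would be interesting to know whether requiring total conjectures forces deeper revolutions. One may also ask what is lost when the hard core, without its belt, must already determine most of the earlier data. Finally, Definition 2 applies equally to grammars, and the corresponding questions for language learning remain to be studied.

## References

[1] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56(3):891–900, 1991.

[2] A. Ambainis, J. Case, S. Jain, and M. Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69(1):287–327, 2004.

[3] G. Barmpalias and A. Lewis-Pye. Compression of data streams down to their information content. *IEEE Transactions on Information Theory*, 65(7):4471–4485, 2019. arXiv:1710.02092.

[4] J. M. Barzdin and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

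[5] J. Bulánek, M. Koucký, and M. Saks. Tight lower bounds for the online labeling problem. *SIAM Journal on Computing*, 44(6):1765–1797, 2015.

[6] J. Case, S. Jain, and A. Sharma. Machine induction without revolutionary changes in hypothesis size. *Information and Computation*, 128(2):73–86, 1996.

[7] K. Chen. Tradeoffs in inductive inference of nearly minimal sized programs. *Information and Control*, 52:68–86, 1982.

[8] R. Freivalds. Minimal Gödel numbers and their identification in the limit. In *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science 32, pages 219–225. Springer-Verlag, 1975.

[9] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[10] P. Gács. Every sequence is reducible to a random one. *Information and Control*, 70:186–192, 1986.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

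[12] A. Itai, A. G. Konheim, and M. Rodeh. A sparse table implementation of priority queues. In *Automata, Languages and Programming*, Lecture Notes in Computer Science 115, pages 417–431. Springer-Verlag, 1981.

[13] T. Kuhn. *The Structure of Scientific Revolutions*. University of Chicago Press, 1970.

[14] I. Lakatos. Falsification and the methodology of scientific research programmes. In I. Lakatos and A. Musgrave, editors, *Criticism and the Growth of Knowledge*. Cambridge University Press, 1970.

[15] A. Shen, V. A. Uspensky, and N. Vereshchagin. *Kolmogorov Complexity and Algorithmic Randomness*. American Mathematical Society, 2017.
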